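# MINIMAX SHRINKAGE OF A NORMAL MEAN MATRIX UNDER UNITARILY INVARIANT NORM LOSSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean $\Theta$ of a $p\times m$ normal matrix $X$ with known covariance $V\otimes I_m$ is estimated under the loss $\nu(Q^{1/2}(\delta-\Theta))^q$, where $q\ge1$ and $\nu$ is a unitarily invariant norm, such as the spectral or the nuclear norm. We prove that the Efron–Morris estimator has strictly smaller risk than $X$, at every $\Theta$ and for all $\nu$ at once, provided that $m\ge C(p+q\log 2q+\log\kappa)$. Here $\kappa$ is the ratio of the extreme eigenvalues of $QV$, and $C$ is an absolute constant that we do not evaluate. More generally, every positive shrinkage constant up to $2m-C\sqrt{m(p+q\log m+\log\kappa)}$ gives domination. Under the spectral norm, a correction of order $\sqrt{mp}$ is necessary as $p\to\infty$. For $Q=V=I_p$, all $p\le m$ and $m\ge m_0(q)$, we also construct one estimator which, in every unitarily invariant norm, dominates $X$ and attains the optimal rate at every rank.

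**AMS Mathematics Subject Classification:** Primary 62C20; Secondary 62C15, 62H12.

**Key words and phrases:** Efron–Morris estimator, empirical Bayes estimation, mean matrix, minimax estimation, spectral norm, unitarily invariant norm.

## 1. INTRODUCTION

Suppose that the columns of a $p\times m$ matrix $X$, $p\le m$, are independent normal vectors with a known positive definite covariance matrix $V$. We estimate $\Theta=EX$ under the loss function

$$L(\delta;\Theta)=\nu\big(Q^{1/2}(\delta-\Theta)\big)^q. \tag{1.1}$$

Here $Q$ is positive definite, $q\ge1$, and $\nu$ is a unitarily invariant norm, that is, a norm depending only on the singular values. We write $R(\delta;\Theta)$ for the risk and $\kappa$ for the ratio of the largest to the smallest eigenvalue of $QV$.

The Frobenius norm with $q=2$ gives the usual quadratic loss. Other norms measure features that are specific to matrices. The spectral norm is the largest error over all normalized bilinear contrasts, and it controls the errors in singular values and singular subspaces. The nuclear, Schatten and Ky Fan norms are also covered by (1.1).

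With $S=XX'$, put

$$\delta_c=(I_p-cVS^{-1})X. \tag{1.2}$$

Efron and Morris [7] introduced this estimator with $c=m-p-1>0$ and showed that it dominates $X$ under quadratic loss. Ghosh and Shieh [9] treated general weights $Q$. Matsuda and Strawderman [14] compared the matrices $E(\delta-\Theta)(\delta-\Theta)'$ in the Löwner order, for which $\delta_c$ is minimax when $0\le c\le2(m-p-1)$. Zinodiny, Rezaei and Nadarajah [17] raised the question of matrix shrinkage under non-quadratic losses, and studied the balanced and the reflected normal loss. Both are built from quadratic forms and are handled by reduction to quadratic risk. Such comparisons do not determine which of two estimators has the smaller expected spectral or nuclear error.

For vector means, Brown [5] proved inadmissibility under general losses by means of a sufficiently small scalar shrinkage. Explicit estimators are known for polynomial losses (Berger [3]) and for concave functions of squared error (Brandwein and Strawderman [4]). For unitarily invariant norms, Ma and Wu [12] found minimax rates. Gavish and Donoho [8] and Leeb [11] found asymptotically optimal singular value shrinkers for signals of fixed rank. To our knowledge, no finite-sample domination result for (1.2) is available under the spectral or the nuclear norm.

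In Section 2 we prove that $\delta_c$ strictly dominates $X$, for every $\nu$, whenever

$$0<c\le 2m-C\sqrt{m(p+q\log m+\log\kappa)}$$

for an absolute constant $C$. This includes the Efron–Morris estimator once $m$ exceeds an absolute multiple of $p+q\log2q+\log\kappa$. The proof uses no unbiased estimate of risk. We show instead that $\delta_c$ is exactly an average, over rotations, of rules that shrink each column using only the preceding ones. In Section 3, for $Q=V=I_p$ and large $m$, we obtain for every shape of matrix a dominating estimator that is rate optimal at every rank. In Section 4 we show that under the spectral norm, for large $p$, the term $\sqrt{mp}$ cannot be removed, the classical condition $m>p+1$ is insufficient, and the James–Stein estimator is far from minimax.

Throughout, $\sigma_1\ge\sigma_2\ge\dots$ are singular values, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and symmetric matrices are compared in the Löwner order. The $p\times m$ matrix $J_r$ has $r$ ones on its diagonal and zeros elsewhere, and $Z$ has independent $N(0,1)$ entries. Unless stated otherwise, $C$ is an absolute constant that may change from line to line. We freely use the concentration of Lipschitz functions on spheres and in Gauss space, standard net bounds, and $E\|Z\|\le\sqrt m+\sqrt p$; see [10], [16].

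## 2. MINIMAXITY OF THE EFRON–MORRIS ESTIMATOR UNDER THE LOSS FUNCTION (1.1)

After multiplying $X$, $\Theta$ and $\delta$ by $V^{-1/2}$, we may assume that $X=\Theta+Z$. The estimator (1.2) becomes $X-cS^{-1}X$, and the loss becomes $\Lambda(\delta-\Theta)$, where

$$\Lambda(Y)=\nu(BY)^q,\qquad B=Q^{1/2}V^{1/2}.$$

Assume $m\ge2$, and scale $\nu$ so that $\Lambda(J_p)=1$. The function $\Lambda$ is convex and homogeneous of degree $q$. For every $m\times m$ matrix $M$,

$$\Lambda(YM)\le\|M\|^q\Lambda(Y),\qquad\text{and hence}\qquad \Lambda(Y)\le\|Y\|^q. \tag{2.1}$$

**LEMMA 2.1.** *The estimator $X$ is minimax, and its constant risk $\rho=E\Lambda(Z)$ satisfies $\rho\ge2^{-q}$.*

*Proof.* Give $\Theta$ independent $N(0,t)$ entries. Since $\Lambda$ is convex and even, the posterior mean is Bayes. Its Bayes risk is $(t/(t+1))^{q/2}\rho$, which tends to $\rho$ as $t\to\infty$. This proves minimaxity.

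Next, $E(ZZ')^{1/2}=\alpha I_p$, where $\alpha=p^{-1}E\sum_i\sigma_i(Z)\ge E|Z_{11}|>1/2$. Since $\Lambda(Z)=\Lambda((ZZ')^{1/2}J_p)$, Jensen's inequality gives $\rho\ge\alpha^q$. ∎

We now define a class of empirical Bayes estimators. If the columns of $\Theta$ are independent with a common centred normal prior, the Bayes rule multiplies each column of $X$ by $I-\Sigma^{-1}$, where $\Sigma$ is its marginal covariance. As in the sequential formulation of Robbins [15], we estimate $\Sigma^{-1}$ from earlier columns only. We do this in a random basis and then average over the basis.

Fix $1\le k\le p$. Only the first $k$ rows will be shrunk; the main case is $k=p$. A bar denotes the first $k$ rows of a matrix, and smaller matrices are padded with zeros when necessary. Let $O=(o_1,\dots,o_m)$ be a Haar orthogonal matrix independent of $X$. For measurable functions $A_j$ with values in the symmetric $k\times k$ matrices, put

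$$S_j=\sum_{i\le j}\bar Xo_io_i'\bar X',\qquad \delta^A=X-E_O\sum_{j=1}^{m-1}A_j(S_j)\bar Xo_{j+1}o_{j+1}'. \tag{2.2}$$

The next identity shows that this class contains (1.2).

**LEMMA 2.2.** *If $\bar X$ has rank $k$ and $k+2\le j<m$, then*

$$(j-k-1)\,E_O\big[S_j^{-1}\bar Xo_{j+1}o_{j+1}'\big]=(\bar X\bar X')^{-1}\bar X.$$

*Proof.* Writing $\bar X=(\bar X\bar X')^{1/2}F$ reduces the claim to $\bar X=F$ with $FF'=I_k$. The matrix $FO$, with columns $u_i$, is distributed as $(\bar Z\bar Z')^{-1/2}\bar Z$. The quantity $u_{j+1}'S_j^{-1}u_{j+1}$ is unchanged when all the $u_i$ are multiplied by one nonsingular matrix. The mean of the inverse Wishart distribution therefore gives

$$E\,u_{j+1}'S_j^{-1}u_{j+1}=\frac{k}{j-k-1}. \tag{2.3}$$

In particular, $\operatorname{tr}S_j^{-1}=k+\sum_{i>j}u_i'S_j^{-1}u_i$ is integrable, so $M(F)=E_O[S_j^{-1}u_{j+1}o_{j+1}']$ exists.

For orthogonal $U_1,U_2$ we have $M(U_1FU_2)=U_1M(F)U_2$. Taking $F=(I_k,0)$ and $U_2=\operatorname{diag}(U_1',\pm I)$ shows that $M(F)=\lambda F$ for this $F$, and hence for every $F$. Finally, $\lambda k=\operatorname{tr}M(F)F'$ is the left side of (2.3). ∎

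Two further lemmas are needed. The first controls $S_j$ uniformly in $\Theta$.

**LEMMA 2.3.** *Let $F$ and $G$ be $k\times m$ and $k\times k$ matrices with $FF'+GG'=I_k$, and let $4k\le n\le m-2$. Let $Y$ consist of $n$ columns of $\sqrt m\,FO+G\bar Z$, where $O$ and $Z$ are independent, and put $T=YY'/n$. Then*

(a) $P\big(\|T-I\|>\tfrac12\sqrt{w/n}\big)\le e^{-w/C}$ *for* $Ck\le w\le n$;

(b) $E\|T^{-1}\|^{n/16}\le C^n$.

*Proof.* For a unit vector $v$, the vector $Y'v$ is distributed as $\alpha\xi+\beta z$, where $\alpha^2+\beta^2=1$. Here $z\sim N(0,I_n)$, and $\xi$ consists of $n$ coordinates of an independent uniform point on the sphere of radius $\sqrt m$ in $\mathbb R^m$. Since $E|Y'v|^2=n$, concentration gives

$$P\big(\big||Y'v|-\sqrt n\big|>t\big)\le2e^{-t^2/C}.$$

The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere, and there is such a net with at most $9^k$ points. Taking $t=\sqrt w/12$ proves (a). Integrating the same bound in $t$ gives $E\|T\|^{k/2}\le C^n$.

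The density of $\xi$ is largest at the origin, where it equals

$$\frac{\Gamma(m/2)}{\Gamma((m-n)/2)(\pi m)^{n/2}}\le(2\pi)^{-n/2}.$$

One of $\alpha^2,\beta^2$ is at least $1/2$, so the density of $Y'v$ is at most $\pi^{-n/2}$. Thus $P(v'Tv\le t^2)\le(Ct)^n$, and $E(v'Tv)^{-n/4}\le C^n$.

Let $\lambda^2\le\mu^2$ be the extreme eigenvalues of $T$. The unit vectors within distance $\lambda/\mu$ of a bottom eigenvector have normalized measure at least $(\lambda/3\mu)^k$, and they satisfy $v'Tv\le4\lambda^2$. Averaging over $v$ gives $E[\lambda^{k-n/2}\mu^{-k}]\le C^n$. By the Cauchy–Schwarz inequality and $E\mu^k\le C^n$, we get $E\lambda^{-(n-2k)/4}\le C^n$. Since $(n-2k)/4\ge n/8$, this proves (b). ∎

The second lemma bounds from below, uniformly in $\nu$, the gain from reducing the variance of a single coordinate.

**LEMMA 2.4.** *Let $v\in\mathbb R^p$ be a unit vector, $0<t<1$, and $n=pm+q$. Let $Z_t$ be obtained from $Z$ by changing the covariance of one column to $I-tvv'$. Then*

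$$E\Lambda(Z_t)\le\rho\Big(1-\frac{t}{4\kappa n^4}\Big).$$

*Proof.* By rotation we may take $B=\operatorname{diag}(b_1,\dots,b_p)$ with $b_i>0$. Let $y$ be the coordinate of the given column in the direction $v$. Let $\varphi_\tau$ be the density of $Z$ with the variance of $y$ changed to $\tau\le1$, and put $\Psi(\tau)=\int\Lambda\varphi_\tau$.

By convexity, $\mu=\partial_y^2\Lambda$ is a nonnegative tempered measure. The heat equation gives $\Psi'(\tau)=\frac12\int\varphi_\tau\,d\mu$. Now $\varphi_\tau$ is at least $\tau^{(pm-1)/2}$ times the density of $\sqrt\tau Z$. By homogeneity, the $\mu$-integral of that density is $\tau^{(q-2)/2}\int\varphi_1\,d\mu$. Hence $\Psi'(\tau)\ge\tau^{(n-3)/2}\Psi'(1)$, and

$$\Psi(1)-\Psi(1-t)\ge\frac{2t}{n}\Psi'(1)=\frac{t}{nm}\,v'E[\nabla\Lambda(Z)Z']v. \tag{2.4}$$

The last equality uses the exchangeability of the columns.

At points of differentiability put $M(Y)=\nabla(\nu^q)(Y)\,Y'$. Left invariance of $\nu$ shows that $M$ is symmetric and that $M(UY)=UM(Y)U'$ for orthogonal $U$. Moreover $M\ge0$. Indeed, for a unit vector $x$, the function $s\mapsto\nu(Y+sxx'Y)^q$ is convex and symmetric about $-1$, and its derivative at $0$ is $x'Mx$.

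Write $M=M(BZ)$. Changing the signs of rows shows that $EM=\operatorname{diag}(h_1,\dots,h_p)$. Thus

$$E[\nabla\Lambda(Z)Z']=B(EM)B^{-1}=\operatorname{diag}(h_1,\dots,h_p),\qquad\sum_ih_i=q\rho.$$

Let $h_l$ be the largest entry, let $i\ne l$, and let $\chi$ be the density of $BZ$. For a rotation $U$ in the $(i,l)$ plane,

$$U(EM)U'=\int M(Y)\chi(U'Y)\,dY.$$

Differentiate the $(i,l)$ entry with respect to the angle, at angle zero. With $Z_i,Z_l$ denoting rows of $Z$, we obtain

$$h_l-h_i=\Big|\frac{b_l}{b_i}-\frac{b_i}{b_l}\Big|\,\big|E[M_{il}\langle Z_i,Z_l\rangle]\big|.$$

We have $M_{il}^2\le M_{ii}M_{ll}$ and $|\langle Z_i,Z_l\rangle|\le\|Z\|_F^2/2$. Homogeneity gives $E[M_{ll}\|Z\|_F^4]=n(n+2)h_l$. The Cauchy–Schwarz inequality then yields $h_l-h_i\le n\sqrt{\kappa h_ih_l}$. Therefore

$$h_i\ge\frac{h_l}{4\kappa n^2}\ge\frac{\rho}{4\kappa n^2p},$$

and the claim follows from (2.4). ∎

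Given $w>0$, put

$$\varepsilon_j=\sqrt{\frac{w}{\min(j,m-j)}},\qquad\mathcal J=\{0<j<m:\ \varepsilon_j\le1/6\}.$$

**THEOREM 2.1.** *There is an absolute constant $K\ge2$ with the following property. Let $w\ge K(k+q\log m+\log\kappa)$, $0<s\le1$ and $j_0\in\mathcal J$. Suppose that $A_j=0$ if $j<j_0$ or $j\notin\mathcal J$, and that for all positive definite $S$:*

(i) $0\le A_j(S)\le2s(1-3\varepsilon_j)\,jS^{-1}$ *for* $j\in\mathcal J$;

(ii) $A_{j_0}(S)\ge\frac s2(I+S/j_0)^{-1}$.

*Then, for every $\nu$ and every $\Theta$,*

$$R(\delta^A;\Theta)\le\rho\Big(1-\frac{sa}{\kappa m^{10}}\Big),\qquad a=\frac{m}{m+\sigma_k(\bar\Theta)^2}. \tag{2.5}$$

*In particular, $\delta^A$ is minimax and strictly dominates $X$.*

*Proof.* Since $\mathcal J$ is nonempty, $m\ge72w$. Thus $m\ge128$ and $q\le m$. In this proof $Z=(z_1,\dots,z_m)$ denotes $(X-\Theta)O$, which is standard normal and independent of $O$. Write $A_j=A_j(S_j)$, $A_0=0$, and

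$$e_{j+1}=z_{j+1}-A_j(\bar\Theta o_{j+1}+\bar z_{j+1}),\qquad H_j=(e_1,\dots,e_j,z_{j+1},\dots,z_m).$$

Then $H_{j_0}=Z$ and $\delta^A-\Theta=E[H_mO'\mid X]$. Integrability is checked in Step 3. Jensen's inequality gives

$$R(\delta^A;\Theta)\le E\Lambda(H_m).$$

We pass from $H_{j_0}$ to $H_m$ one column at a time, as in Lindeberg's method.

*Step 1: one column.* Fix $j\in\mathcal J$ with $j\ge j_0$. Let $\mathcal F_j$ be generated by $o_1,\dots,o_j$ and all $z_i$ with $i\ne j+1$. Let $f(y)$ be the value of $\Lambda$ at $H_j$ with column $j+1$ replaced by $y$. This is an $\mathcal F_j$-measurable convex function.

Let $g(\Omega)$ be the integral of $f$ against $N(0,\Omega)$. By Jensen's inequality $g$ is nondecreasing in the Löwner order. By (2.1), $g(t\Omega)\le t^{q/2}g(\Omega)$ for $t\ge1$. Also $E[\Lambda(H_j)\mid\mathcal F_j]=g(I)$.

Put $\Pi_j=I-\sum_{i\le j}o_io_i'$. Given $\mathcal F_j$, the vector $o_{j+1}$ is uniform on the unit sphere in the range of $\Pi_j$. If $\chi$ is an independent chi variable with $m-j$ degrees of freedom, then $\chi o_{j+1}$ is conditionally $N(0,\Pi_j)$, and $(E\chi)^2\ge m-j-1$. Replacing $o_{j+1}$ by $\chi o_{j+1}/E\chi$ can only increase the expectation of a convex function. Hence

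$$E[\Lambda(H_{j+1})\mid\mathcal F_j]\le g(\Omega_j), \tag{2.6}$$

where

$$\Omega_j=I_p-2A_j+A_j\Sigma_jA_j,\qquad\Sigma_j=I_k+\frac{\bar\Theta\Pi_j\bar\Theta'}{m-j-1}.$$

*Step 2: bounds on $\Omega_j$.* Put

$$\Sigma=I_k+\bar\Theta\bar\Theta'/m,\qquad T_j=\Sigma^{-1/2}S_j\Sigma^{-1/2}/j,$$

so that $a=\|\Sigma^{-1}\|$. Consider the $\mathcal F_j$-measurable event

$$\mathcal G_j=\{\|T_j-I\|\le\varepsilon_j,\ \ \Sigma_j\le(1+\varepsilon_j)\Sigma\}.$$

Lemma 2.3 applies to $T_j$ with $F=\Sigma^{-1/2}\bar\Theta/\sqrt m$ and $G=\Sigma^{-1/2}$. To treat $\Sigma_j$, write $\bar\Theta=(\bar\Theta\bar\Theta')^{1/2}F$ with $FF'=I$, and apply the lemma with $G=0$ to the last $m-j$ columns. Since $(1+\varepsilon_j/2)(m-j)/(m-j-1)\le1+\varepsilon_j$, for $K$ large we obtain

$$P(\mathcal G_j^c)\le2e^{-w/C},\qquad\big(E\|T_j^{-1}\|^{8q}\big)^{1/(8q)}\le C. \tag{2.7}$$

We use the fact that $0\le A\le tM^{-1}$ implies $AMA\le tA$ for positive definite $M$. On $\mathcal G_j$, condition (i) gives

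$$A_j\le\frac{2(1-3\varepsilon_j)(1+\varepsilon_j)}{1-\varepsilon_j}\Sigma_j^{-1}\le2(1-\varepsilon_j)\Sigma_j^{-1}.$$

Thus $\Omega_j\le I-2\varepsilon_jA_j$ on $\mathcal G_j$. On $\mathcal G_{j_0}$ we also have $I+S_{j_0}/j_0\le3\Sigma$, so that $A_{j_0}\ge s\Sigma^{-1}/6$ by (ii).

Let $v$ be a unit eigenvector of $\Sigma^{-1}$ for the eigenvalue $a$. Define

$$D_{j_0}=I-\frac{sa}{m}vv',\qquad D_j=I\quad(j>j_0).$$

Since $\varepsilon_{j_0}\ge3/m$, we have shown that $\Omega_j\le D_j$ on $\mathcal G_j$.

Off $\mathcal G_j$ we need a bound proportional to $sa$, because the gain tends to zero with $sa$. We always have $A_j\le2s\|T_j^{-1}\|\Sigma^{-1}$, and hence

$$A_j\Sigma A_j\le4s^2a\|T_j^{-1}\|^2I. \tag{2.8}$$

Also $\Sigma_j\le m\Sigma$ and $I\le(1+sa)D_j$. Therefore

$$\Omega_j\le(1+sa\,\xi_j)D_j,\qquad\xi_j=1+8m\|T_j^{-1}\|^2.$$

As $sa\le1$, convexity gives $(1+sa\xi_j)^{q/2}\le(1+sa\xi_j)^q\le1+sa(1+\xi_j)^q$. Combining the two bounds on $\Omega_j$, we get

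$$g(\Omega_j)\le g(D_j)+sa\,\mathbf 1_{\mathcal G_j^c}(1+\xi_j)^qg(I).$$

Insert this in (2.6), take expectations and sum over $j$. Since $H_{j_0}=Z$, Lemma 2.4 applies to $Eg(D_{j_0})$ with $t=sa/m$ and $n\le2m^2$. The result is

$$E\Lambda(H_m)\le\rho-\frac{sa\rho}{64\kappa m^9}+sa\sum_{j\in\mathcal J}E\big[\mathbf 1_{\mathcal G_j^c}(1+\xi_j)^q\|H_j\|^q\big]. \tag{2.9}$$

*Step 3: the remainder.* By (2.8) and $\|\Sigma^{-1/2}\bar\Theta\|\le\sqrt m$,

$$|e_{i+1}-z_{i+1}|\le2\|T_i^{-1}\|(\sqrt m+\|Z\|),\qquad i\in\mathcal J.$$

The $L^{8q}$ norm of $\|Z\|$ is at most $C\sqrt m$, because $q\le m$. So (2.7) gives

$$\big(E\|H_j\|^{4q}\big)^{1/(4q)}\le Cm^{3/2}\qquad(j\le m). \tag{2.10}$$

It also shows that the $L^{4q}$ norm of $1+\xi_j$ is at most $Cm$. By Hölder's inequality, the sum in (2.9) is at most

$$m\,(2e^{-w/C})^{1/2}(Cm^{5/2})^q.$$

For $K$ large this is at most $2^{-q}/(128\kappa m^9)$. Since $\rho\ge2^{-q}$ and $m\ge128$, (2.5) follows. ∎

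Our main result is now a consequence. We state it in the original model.

**THEOREM 2.2.** *There are absolute constants $C_1,C_2$ with the following properties. If*

$$0<c\le2m-C_1\sqrt{m(p+q\log m+\log\kappa)}, \tag{2.11}$$

*then $\delta_c=(I_p-cVS^{-1})X$ satisfies*

$$R(\delta_c;\Theta)<R(X;\Theta)$$

*under the loss function* (1.1), *for every $\Theta$ and every unitarily invariant norm $\nu$. In particular, $\delta_c$ is minimax. The Efron–Morris constant $c=m-p-1$ satisfies* (2.11) *whenever $m\ge C_2(p+q\log2q+\log\kappa)$.*

*Proof.* Take $k=p$ and $w=K(p+q\log m+\log\kappa)$. Since $1-6\varepsilon_j<0$ outside $\mathcal J$,

$$c^*:=\sum_{j\in\mathcal J}2(1-3\varepsilon_j)\ge\sum_{j=1}^{m-1}2(1-6\varepsilon_j)\ge2m-36\sqrt{mw}.$$

With $C_1=36\sqrt K$, condition (2.11) shows that $\mathcal J$ is nonempty and that $s=c/c^*\in(0,1]$. Put $j_0=\min\mathcal J$ and

$$A_j(S)=2s(1-3\varepsilon_j)(j-p-1)S^{-1},\qquad j\in\mathcal J.$$

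Condition (i) is clear. Condition (ii) holds because $2(1-3\varepsilon_j)\ge1$ and $j-p-1\ge j/2$. By Lemma 2.2, $\delta^A=\delta_c$, so Theorem 2.1 applies.

For $C_2$ large, the last hypothesis implies $m>p+1$ and $m\ge C_1^2(p+q\log m+\log\kappa)$. The right side of (2.11) is then at least $m$. ∎

## 3. MINIMAX ESTIMATION OF A MEAN MATRIX OF ARBITRARY SHAPE

In this section $Q=V=I_p$. Theorem 2.2 excludes nearly square matrices, and (2.5) certifies only a small gain. The following result covers every shape and gives the largest possible order of gain at each rank. The case $p>m$ follows by transposition.

**THEOREM 3.1.** *For each $q\ge1$ there are constants $m_0$ and $C_q$, depending only on $q$, with the following property. For all $1\le p\le m$ with $m\ge m_0$, there is an estimator $\delta^*$ such that, for every unitarily invariant norm $\nu$:*

(a) $R(\delta^*;\Theta)<R(X;\Theta)$ *for all* $\Theta$;

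(b) $R(\delta^*;\Theta)\le C_q\big(\sqrt m\,\nu(J_r)\big)^q$ *whenever* $1\le r\le p$ *and* $\operatorname{rank}\Theta\le r$.

The rate in (b) cannot be improved by any estimator; compare [12]. To see this, restrict $\Theta$ to be supported on $r$ rows, and let $Z_r$ be an $r\times m$ standard normal matrix. The proof of Lemma 2.1 bounds the minimax risk below by $(\alpha\nu(J_r))^q$, where

$$r\alpha=E\sum_i\sigma_i(Z_r)\ge\frac{(E\|Z_r\|_F)^2}{E\|Z_r\|}\ge\frac{rm-1}{2\sqrt m}.$$

For nearly square matrices we use the following known result (Leeb [11], Proposition 2.1 and Theorem 3.1, building on [2], [8]). Let $p/m\to y\in(0,1]$, and let $\Theta/\sqrt m$ have rank one and a fixed singular value $\theta$. If $\theta\le y^{1/4}$, then $\sigma_1(X)/\sqrt m\to1+\sqrt y$ almost surely. If $\theta>y^{1/4}$, the limit is the number $\sigma>0$ given by

$$\sigma^2=(1+\theta^2)(1+y/\theta^2). \tag{3.1}$$

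In the latter case put $\ell(\sigma)=\theta\sqrt{(\theta^2+y)/(\theta^2+1)}$. The rank-one matrix with the top singular vectors of $X$ and singular value $\ell(\sigma)$ then estimates $\Theta/\sqrt m$ with limiting spectral error $\sqrt{(\theta^2+y)/(\theta^2+1)}\le1$.

We need a version that is uniform in the signal and allows ranks proportional to $m$.

**LEMMA 3.1.** *Let $\gamma,\eta\in(0,1)$. There are $\varepsilon,C>0$, depending only on $\gamma$ and $\eta$, such that for $\gamma m\le p\le m$ there is an estimator $\delta^\circ$ with the following properties. First, $\|\delta^\circ-X\|\le C\sqrt m$. Second, if $1\le r\le\varepsilon m$ and $\sigma_{r+1}(\Theta)\le\varepsilon\sqrt m$, then with probability at least $1-Ce^{-m/C}$,*

$$\operatorname{rank}\delta^\circ\le r,\qquad\|\delta^\circ-\Theta\|\le(1+\eta)\sqrt m.$$

*Proof.* By compactness it suffices to treat large $m$ and $|p/m-y|\le\varepsilon$, for a fixed $y\in[\gamma,1]$, with constants depending on $y$. Divide $X$, $\Theta$, $Z$ and $\delta^\circ$ by $\sqrt m$.

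Choose $\eta'\in(0,1)$ and a continuous function $\chi$ with values in $[0,1]$, as follows. It vanishes on $[0,1+\sqrt y+\eta']$, and it equals one at those $\sigma$ that correspond under (3.1) to $\theta\ge1+\eta/2$. Let $\delta^\circ$ replace each singular value $\sigma$ of $X$ by $\chi(\sigma)\ell(\sigma)$, read as zero where $\chi$ vanishes. For $\varepsilon$ small, the event

$$\|Z\|+\varepsilon\le1+\sqrt y+\eta'$$

fails with exponentially small probability. We work on this event. It gives the assertion about the rank, by Weyl's inequality.

For a rank-one signal of fixed size $\theta$, the zero estimator has error $\theta$. The quoted result and convexity of the norm therefore give

$$\limsup\|\delta^\circ-\Theta\|\le1+\eta/2\quad\text{a.s., as }m\to\infty,\ p/m\to y. \tag{3.2}$$

We reduce the general case to (3.2) by the resolvent method for low-rank perturbations, as in [2]. Extend $\psi(\sigma)=\sigma-\chi(\sigma)\ell(\sigma)$ to an odd function. It is continuous and vanishes at infinity, which proves the first assertion of the lemma. Write $\hat Y=\begin{pmatrix}0&Y\\Y'&0\end{pmatrix}$. Since $\psi(\hat Z)=\hat Z$,

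$$\|\delta^\circ-\Theta\|=\|\psi(\hat Z+\hat\Theta)-\psi(\hat Z)\|.$$

The functions $(z-x)^{-1}$, $z\notin\mathbb R$, span a dense subspace of $C_0(\mathbb R)$. Choose a finite sum $\psi_0(x)=\sum_l\alpha_l/(z_l-x)$ within $\eta/20$ of $\psi$, and put

$$\Delta=\|\psi_0(\hat Z+\hat\Theta)-\psi_0(\hat Z)\|.$$

Then $\Delta$ is within $\eta/10$ of $\|\delta^\circ-\Theta\|$. Also $\Delta$ is Lipschitz in $\Theta$ for the spectral norm, with a constant depending only on $\psi_0$. For $\varepsilon$ small we may thus replace $\Theta$ by its best rank-$r$ approximation $U_1\operatorname{diag}(\theta_i)U_2'$, changing $\Delta$ by at most $\eta/10$.

Now $\hat\Theta=WDW'$, where $W=\operatorname{diag}(U_1,U_2)$ and $D=\widehat{\operatorname{diag}(\theta_i)}$. Put

$$G_l=(z_l-\hat Z)^{-1},\qquad g_l=W'G_lW,\qquad K_l=D(I-g_lD)^{-1}.$$

If $D$ is invertible, then $K_l=(D^{-1}-g_l)^{-1}$, so that

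$$\|K_l\|\le\|(\operatorname{Im}g_l)^{-1}\|\le(|z_l|+3)^2/|\operatorname{Im}z_l|.$$

By continuity this bound holds for all $D$. Let $\Gamma$ be the Gram matrix with blocks $W'G_l^*G_{l'}W$. The resolvent identity and the polar decomposition of $(G_1W,G_2W,\dots)$ give

$$\Delta=\Big\|\sum_l\alpha_lG_lWK_lW'G_l\Big\|=\big\|\Gamma^{1/2}\operatorname{diag}(\alpha_lK_l)(\Gamma^{1/2})'\big\|. \tag{3.3}$$

Thus $\Delta$ depends on $Z$ only through finitely many matrices $W'f(\hat Z)W$, with $f$ bounded and Lipschitz.

By invariance, $Ef(\hat Z)$ is block diagonal with two scalar blocks. By the Marchenko–Pastur law [13], the two scalars converge as $m\to\infty$ and $p/m\to y$, say to $\alpha_f$ and $\beta_f$. For each unit vector $x$, the quantity $x'f(\hat Z)x$ is $C/\sqrt m$-Lipschitz in the underlying standard normal entries. Apply concentration on a net of at most $9^{2r}$ points. For $\varepsilon$ small and $m$ large, it follows that $W'f(\hat Z)W$ is within any prescribed distance of $\operatorname{diag}(\alpha_fI_r,\beta_fI_r)$, except with exponentially small probability.

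Replace all these matrices in (3.3) by their limits, and mark the new quantities with tildes. We have

$$K_l-\tilde K_l=K_l(g_l-\tilde g_l)\tilde K_l,\qquad\|\Gamma^{1/2}-\tilde\Gamma^{1/2}\|\le\|\Gamma-\tilde\Gamma\|^{1/2}.$$

So the change in $\Delta$ can be made at most $\eta/10$, uniformly in $r$ and $D$. After the replacement, the matrix in (3.3) is a direct sum over $i\le r$. Its norm is therefore $\max_i\Phi(\theta_i)$, for a function $\Phi$ depending only on $\psi_0$ and $y$.

For $r=1$ and fixed $\theta$, the same argument shows that $\Delta\to\Phi(\theta)$ in probability. By (3.2), $\Phi\le1+\eta/2+\eta/10$. Adding the three errors of size $\eta/10$ completes the proof. ∎

*Proof of Theorem 3.1.* Constants may now depend on $q$. Put $\gamma=1/(4000K)$. For $m_0$ large, Theorem 2.1 applies with $w=m/2000$ to every $k\le\gamma m$. Let

$$\mathcal J_0=\{j:\ m/10\le j\le9m/10\},\qquad b=m/|\mathcal J_0|\le1.3,\qquad h(x)=\min(1,1.1/x).$$

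Let $\delta^{(k)}$ be the estimator (2.2) with $A_j(S)=b\,h(S/j)$ for $j\in\mathcal J_0$, and $A_j=0$ otherwise. On $\mathcal J_0$ we have $2(1-3\varepsilon_j)>1.5>1.1b$. Also $h(x)\ge1/(1+x)$. Thus (2.5) holds for $\delta^{(k)}$ with $s=1$.

*Case 1: $p\le\gamma m$.* Take $\delta^*=\delta^{(p)}$, which satisfies (a). Write $h_j=h(S_j/j)$ and $Z=X-\Theta$. The conditional mean of $o_{j+1}o_{j+1}'$ given $o_1,\dots,o_j$ is $\Pi_j/(m-j)$, and its mean is $I/m$. Hence

$$\delta^*-\Theta=\sum_{j\in\mathcal J_0}\frac b{m-j}E_O[W_j\Pi_j],\qquad W_j=(I-h_j)Z-h_j\Theta.$$

The coefficients sum to at most $10$. Since $h_j^2\le h_j\le1.1\|T_j^{-1}\|\Sigma^{-1}$,

$$\|W_j\|\le\|Z\|+\big(1.1\,m\|T_j^{-1}\|\big)^{1/2}.$$

The right side has $L^{2q}$ norm at most $C\sqrt m$.

Suppose that $\operatorname{rank}\Theta\le r$. On $\mathcal G_j$ we have $S_j/j\le1.1\Sigma$, so $S_j/j$ has at most $r$ eigenvalues above $1.1$. Then $\operatorname{rank}W_j\le2r$ and $\nu(W_j)\le2\|W_j\|\nu(J_r)$. Off $\mathcal G_j$, which has probability at most $2e^{-m/C}$, use $\nu(W_j)\le p\|W_j\|\nu(J_r)$. Convexity now gives (b).

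*Case 2: $\gamma m<p\le m$.* Let $Z_0$ consist of the last $\lfloor\gamma m/2\rfloor$ rows of $Z=X-\Theta$, and put $\eta=\sqrt\gamma/2$. Since $\eta<\sqrt{\gamma/2}$, the Marchenko–Pastur law and concentration give a constant $\beta>0$ such that

$$\sigma_{\lceil\beta m\rceil}(Z_0)\ge(1+\eta)\sqrt m \tag{3.4}$$

with probability at least $1-Ce^{-m/C}$.

Take $\delta^\circ$ and $\varepsilon$ from Lemma 3.1, and decrease $\varepsilon$ so that $\varepsilon\le\min(\beta/3,\gamma/2)$. Put $r_0=\lfloor\varepsilon m\rfloor$, $k=\lfloor\varepsilon^3m/200\rfloor$, and

$$\mathcal E=\Big\{\sigma_k(X)\le3\sqrt m,\ \ \sum_{i\ge k}\sigma_i(X)^2\le pm\Big\}.$$

Define $\delta^*=\delta^\circ$ on $\mathcal E$ and $\delta^*=\delta^{(k)}$ otherwise. Let $\mathcal B$ be the part of $\mathcal E$ on which $\nu(\delta^\circ-\Theta)>\nu(\delta^{(k)}-\Theta)$. We claim that

$$P(\mathcal B)\le Ce^{-x/C},\qquad x=m+\sigma_k(\Theta)^2. \tag{3.5}$$

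Let $\Pi$ be the projection onto the orthogonal complement of the top $k-1$ left singular vectors of $\Theta$. There are three possibilities.

First, suppose that $\sigma_k(\Theta)>6\sqrt m$. Then $\mathcal E$ forces $\|Z\|\ge2\sqrt m+\sigma_k(\Theta)/6$. This has probability at most $\exp(-\sigma_k(\Theta)^2/72)$.

Second, suppose that $\sigma_k(\Theta)\le6\sqrt m$ and $\sigma_{r_0+1}(\Theta)>\varepsilon\sqrt m$. Then

$$E\|\Pi X\|_F^2\ge(p-k)m+\varepsilon^3m^2/2\ge pm+99km.$$

By concentration, with probability at least $1-Ce^{-m/C}$ we have both $\|\Pi X\|_F^2>pm+81km$ and $\|\Pi X\|\le9\sqrt m$. In that case $\mathcal E$ fails, because

$$\sum_{i\ge k}\sigma_i(X)^2\ge\|\Pi X\|_F^2-k\|\Pi X\|^2>pm.$$

Third, suppose that $\sigma_k(\Theta)\le6\sqrt m$ and $\sigma_{r_0+1}(\Theta)\le\varepsilon\sqrt m$. On the event of Lemma 3.1, all singular values of $\delta^\circ-\Theta$ are at most $(1+\eta)\sqrt m$, and at most $2r_0$ of them exceed $\varepsilon\sqrt m$. Their sum is thus at most $3\varepsilon m(1+\eta)\sqrt m$. Under (3.4) they are weakly majorized by the singular values of $Z_0$. Ky Fan's dominance theorem gives

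$$\nu(\delta^\circ-\Theta)\le\nu(Z_0)\le\nu(\delta^{(k)}-\Theta),$$

since $Z_0$ is a submatrix of $\delta^{(k)}-\Theta$. So $\mathcal B$ fails, and (3.5) is proved in all cases.

We have $\sigma_k(\bar\Theta)\le\sigma_k(\Theta)$ and $\|\delta^\circ-\Theta\|\le\|Z\|+C\sqrt m$. Hence (2.5), (3.5) and Lemma 2.1 give

$$R(\delta^*;\Theta)\le\rho-\frac{2^{-q}}{m^9x}+Cm^{q/2}e^{-x/C}.$$

Since $x\ge m$, this proves (a) for $m_0$ large.

It remains to prove (b). If $r\ge k$, it follows from (a), because $\rho\le C(\sqrt m\,\nu(J_p))^q$ and $\nu(J_p)\le\lceil p/k\rceil\nu(J_r)$.

If $r<k$, then $\Pi\Theta=0$. Therefore $\sigma_k(X)\le\|Z\|$ and $\sum_{i\ge k}\sigma_i(X)^2\le\|\Pi Z\|_F^2$, where the last variable is chi-square with $(p-k+1)m$ degrees of freedom. With probability at least $1-Ce^{-m/C}$, both $\mathcal E$ and the event of Lemma 3.1 occur. Then

$$\nu(\delta^*-\Theta)\le2(1+\eta)\sqrt m\,\nu(J_r).$$

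On the complement, use $\nu(\delta^*-\Theta)\le p\|\delta^*-\Theta\|\nu(J_r)$. By (2.10) and Lemma 3.1, the $L^{2q}$ norm of $\|\delta^*-\Theta\|$ is at most $Cm^{3/2}$. The Cauchy–Schwarz inequality completes the proof. ∎

## 4. A COMPARISON UNDER THE SPECTRAL NORM LOSS

Under quadratic loss, $\delta_c$ is minimax for all $0\le c\le2(m-p-1)$, the Efron–Morris estimator is minimax for all $m>p+1$, and the James–Stein estimator is minimax for $pm\ge3$. All three statements fail under the spectral norm.

**THEOREM 4.1.** *Let $V=I_p$, let the loss be $\|\delta-\Theta\|$, and let $p\to\infty$ with $m\ge p$.*

(i) *If $c>0$ and $\delta_c$ is minimax, then $c\le2m-(2-o(1))\sqrt{mp}$.*

(ii) *If $m-p\ge2$ is fixed, the Efron–Morris estimator is not minimax for large $p$.*

(iii) *The maximum risk of the James–Stein estimator $(1-(pm-2)/\|X\|_F^2)X$ is at least $(1/4-o(1))\sqrt p$ times the minimax risk.*

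*Proof.* The minimax risk is $E\|Z\|\le\sqrt m+\sqrt p$. At $\Theta=0$, the singular values of $\delta_c$ are $|\sigma_i-c/\sigma_i|$, where $\sigma_i=\sigma_i(Z)$.

(i) Put $\mu=E\sigma_p$. By Jensen's inequality the risk at zero is at least $c/\mu-\mu$. Minimaxity therefore forces $c\le\mu(\mu+\sqrt m+\sqrt p)$.

Pass to a subsequence along which $p/m\to y$. If $y>0$, use the Marchenko–Pastur law. If $y=0$, use the convergence of the spectral distribution of $(ZZ'-mI)/\sqrt{mp}$ to the semicircle law on $[-2,2]$, due to Bai and Yin [1]. In both cases $\sigma_p\le\sqrt m-(1-o_P(1))\sqrt p$. Since $\operatorname{Var}\sigma_p\le1$, we get $\mu\le\sqrt m-(1-o(1))\sqrt p$, which proves (i).

(ii) Put $d=m-p+1$. Chen and Dongarra [6] proved that, for $p\ge2$ and $x\ge d$,

$$P(\sigma_1/\sigma_p>xm/d)\ge(2\pi)^{-1/2}(0.245/x)^d.$$

Take $x=15d$. With probability bounded away from zero, we have both $\sigma_1/\sigma_p>15m$ and $\sigma_1\le\frac52\sqrt p$. Since $c=m-p-1\ge1$, on this event

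$$\|\delta_c\|-\sigma_1\ge c/\sigma_p-2\sigma_1\ge\sqrt p.$$

In every case $\|\delta_c\|-\sigma_1\ge-c/\sigma_1$, and $E(c/\sigma_1)\to0$. Hence $R(\delta_c;0)-R(X;0)\to\infty$.

(iii) Take $\Theta=\sqrt{pm}\,J_1$. Then $t=(pm-2)/\|X\|_F^2\to1/2$ in probability. The $(1,1)$ entry of the error is $(1-t)Z_{11}-t\sqrt{pm}$. So the risk is at least $(1/2-o(1))\sqrt{pm}$, while the minimax risk is at most $2\sqrt m$. ∎

By (i), the correction term in (2.11) has the right order when $q=\kappa=1$, $p\ge\log m$ and $p\to\infty$. By (ii), some condition beyond $m>p+1$ is needed for the Efron–Morris estimator. We have not determined the weakest such condition, and our proof gives a large value of $C_2$. In particular, it remains open whether, for fixed $q$ and $\kappa$, every fixed ratio $m/p>1$ suffices when $p$ is large.
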